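\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dx}{\,\mathrm dx}
\DeclareMathOperator{\sinc}{sinc}

\title{A direct proof of the uniform error bound for trigonometric sampling polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D.~Potts and M.~Tasche bounded the uniform distance between a Fourier transform
$\hat f$ and the trigonometric sampling polynomial of $f$ by the decay rates of
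$f$ and $\hat f$. They assume that both functions lie in a Wiener amalgam
space, and they apply the Poisson summation formula. We obtain the same bound,
with the same constants, by integrating $f$ against a single Fej\'er kernel.
The proof is self-contained and uses neither Poisson summation, nor Fourier
inversion, nor the uniqueness theorem for Fourier series. It requires only that
$f$ be continuous and integrable; the bound is informative when both decay
rates are finite. An example shows that this covers functions for which the
Poisson summation formula is false.

\smallskip
\noindent AMS \emph{Subject Classifications}: 42A38, 65T50, 94A20
\end{abstract}

\section{Introduction}

The Fourier transform
\[
\hat f(v) := \int_{\R} f(x)\,\e^{-2\pi\ii xv}\dx\,,\quad v\in\R\,,
\]
of a function $f\in C(\R)\cap L^1(\R)$ is usually computed from finitely many
equispaced samples. Fix $L,P\in2\N$ and write
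$[LP]:=\{n\in\Z: -LP/2<n\le LP/2\}$. The samples of $f$ in $(-L/2,L/2]$ with
spacing $1/P$ define the \emph{trigonometric sampling polynomial}
\[
s_{P,L}(v) := \frac1P\sum_{n\in[LP]} f\Bigl(\frac nP\Bigr)\,\e^{-2\pi\ii nv/P}\,.
\]
It can be evaluated by the FFT on the grid $\{k/L: k\in[LP]\}$ and by the
nonequispaced FFT elsewhere. Following D.~Potts and M.~Tasche \cite{PT26}, we
measure its accuracy by
\[
M_{P,L}(f) := \frac1{\sqrt L}\max_{|v|\le P/2}\bigl|\hat f(v)-s_{P,L}(v)\bigr|\,,
\]
and we write $M^{\ast}_{P,L}(f)$ when the maximum is taken over that grid only.
The \emph{decay rate} of $f$ is
\begin{equation}\label{eq:delta}
\delta(f,L) := \sup_{|x|\le L/2}\ \sum_{k\in\Z\setminus\{0\}}|f(x+kL)|\ \in[0,\infty]\,,
\end{equation}
and $\delta(\hat f,P)$ is defined in the same way. Let
$W:=W(C(\R),\ell^1(\Z))$ denote the Wiener amalgam space of all $f\in C(\R)$
with $\sum_{j\in\Z}\max_{[j,j+1]}|f|<\infty$. The main result of \cite{PT26},
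Theorem~3.5 there, states that $f,\hat f\in W$ implies
\begin{equation}\label{eq:main}
M^{\ast}_{P,L}(f)\le M_{P,L}(f)\le\frac1{\sqrt L}\,\delta(\hat f,P)+\sqrt L\,\delta(f,L)\,.
\end{equation}

The proof in \cite{PT26} first establishes an identity between two infinite
series, the Poisson summation formula, and then estimates their tails. We ask
whether the inequality can be reached without the identity. This note makes two
contributions.

\begin{enumerate}[label=(C\arabic*)]
\item Theorem~\ref{Thm:main} gives a short direct proof of \eqref{eq:main},
valid for every $f\in C(\R)\cap L^1(\R)$. It relies on no theorem of Fourier
analysis. Corollary~\ref{Cor:W} specializes it to the setting of \cite{PT26}.
\item Example~\ref{Ex:K} exhibits, for each $P\in2\N$, a continuous integrable
function for which the Poisson summation formula fails, while the right-hand
side of \eqref{eq:main} is finite and at most three times the true error.
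\end{enumerate}

Section~\ref{sec:lit} describes earlier work and compares the two proofs.
Section~\ref{sec:proof} contains the whole proof. The example, which the proof
does not need, follows in Section~\ref{sec:example}, and
Section~\ref{sec:conclusion} sums up.

\section{Literature review}\label{sec:lit}

\subsection{Error estimates based on Poisson summation}

For $f,\hat f\in W$ one has
\begin{equation}\label{eq:Poisson}
\sum_{k\in\Z}\hat f(v+kP)=\frac1P\sum_{n\in\Z}f\Bigl(\frac nP\Bigr)\,\e^{-2\pi\ii nv/P}\,,
\quad v\in\R\,,
\end{equation}
see K.~Gr\"ochenig \cite{G96}. M.~Ehler, K.~Gr\"ochenig and A.~Klotz
\cite{EGK24} used \eqref{eq:Poisson} to separate the Euclidean error on the
grid into an aliasing part and a truncation part. Potts and Tasche \cite{PT26}
applied this splitting to the maximum error. G.~Plonka, Potts and Tasche
\cite{PPT26} carried the argument over to the cosine and sine transforms.
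Independently of \cite{PT26}, Ehler, Gr\"ochenig and Klotz \cite{EGK26} obtained
uniform bounds in terms of Wiener amalgam tails, building on \cite{EGK24}. All
proofs of \eqref{eq:main} known to us pass through \eqref{eq:Poisson}.

\subsection{Positive kernels}

Our tool is the kernel of L.~Fej\'er \cite{F04}. Applying Fej\'er's theorem to
the periodization of a function is a textbook way to prove the Poisson summation
formula, see \cite[Chapter~VI, \S1]{K04}, and this is the closest classical
relative of our argument. It requires control of the periodization at the point
of evaluation. Y.~Katznelson \cite{K67} showed that continuity and integrability
of $f$ and $\hat f$ do not suffice for \eqref{eq:Poisson}. The device of
majorizing an increment by $\varepsilon+C\sin^2$, which we use in
\eqref{eq:Korovkin}, is familiar from P.\,P.~Korovkin's theorem \cite{Ko53}.

\subsection{What is new in this note}

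The inequality \eqref{eq:main} and the decay rate are due to \cite{PT26}, and
the splitting into aliasing and truncation is taken from \cite{EGK24,PT26}. The
new point is the order of the steps: \emph{both error terms are estimated before
any limit is taken}. A Fej\'er kernel of finite degree produces only finitely
many aliases. It is also a nonnegative periodic weight of mean one, so the tail
of $f$ costs at most $L\,\delta(f,L)$, whatever the degree. The limit then
concerns a compact interval only, where continuity of $f$ is enough.

Table~\ref{tab:comparison} lists the ingredients of the two proofs. Once
\eqref{eq:Poisson} is granted, the deduction in \cite{PT26} is itself brief; what
we save is the proof of \eqref{eq:Poisson}. Of that proof we retain only the
concentration of the Fej\'er kernel, which is also the standard means of proving
the uniqueness theorem. It is verified in step~3 below.

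\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of \eqref{eq:main}.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\hline
 & \cite[Lemmas 3.1, 3.3, Theorem 3.5]{PT26} & this note\\
\hline
hypothesis & $f,\hat f\in W$ & $f\in C(\R)\cap L^1(\R)$\\
sampling inequality in $W$ & cited & not used\\
continuity of a periodization & from the hypothesis & not used\\
uniqueness of Fourier series & used as known & replaced by step 3\\
Fourier inversion & used to exchange $f$ and $\hat f$ & not used\\
two triangle inequalities & for the two remainders & steps 1 and 2\\
\hline
\end{tabular}
\end{table}

\section{Uniform approximation without Poisson summation}\label{sec:proof}

\subsection{The Fej\'er kernel}

For $N\in\N$ and $u\in\R$ let
\begin{equation}\label{eq:Fejer}
F_N(u):=\frac1N\,\Bigl|\sum_{j=0}^{N-1}\e^{2\pi\ii ju}\Bigr|^2
=\sum_{|k|<N}\Bigl(1-\frac{|k|}N\Bigr)\,\e^{-2\pi\ii ku}\,,
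\end{equation}
where the second form results from multiplying out the square. Thus $F_N$ is
nonnegative and $1$-periodic with mean value $1$. Summing the geometric
progression gives
\begin{equation}\label{eq:conc}
F_N(u)\,\sin^2(\pi u)=\frac{\sin^2(\pi Nu)}N\le\frac1N\,.
\end{equation}

\subsection{The uniform error bound}

\begin{theorem}\label{Thm:main}
Let $L,P\in2\N$ and $f\in C(\R)\cap L^1(\R)$. Then
\[
M^{\ast}_{P,L}(f)\le M_{P,L}(f)\le\frac1{\sqrt L}\,\delta(\hat f,P)+\sqrt L\,\delta(f,L)\,,
\]
where the decay rates \eqref{eq:delta} are allowed to be infinite.
\end{theorem}

\begin{proof}
The first inequality holds because the grid lies in $[-P/2,P/2]$. For the
second, fix $|v|\le P/2$ and $\varepsilon>0$, and put
$g(x):=f(x)\,\e^{-2\pi\ii xv}$. The interval $I:=[-L/2,L/2]$ is tiled by the
cells $I_n:=[\frac{n-1}P,\frac nP]$, $n\in[LP]$. By continuity, choose
$t\in(0,1)$ with $|g(\frac{n-t}P)-g(\frac nP)|<\varepsilon$ for all $n\in[LP]$.
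The weight
\[
K(x):=F_N(Px+t)
\]
is nonnegative, has period $1/P$, and has integral $1/P$ over each cell.

\smallskip
\emph{1. Aliasing.} By \eqref{eq:Fejer} and the definition of $\hat f$,
\[
\Bigl|\int_\R gK\dx-\hat f(v)\Bigr|
=\Bigl|\sum_{0<|k|<N}\Bigl(1-\frac{|k|}N\Bigr)\e^{-2\pi\ii kt}\,\hat f(v+kP)\Bigr|
\le\delta(\hat f,P)\,.
\]

\emph{2. Truncation.} Since $K$ also has period $L$, and $\int_IK\dx=L$,
\[
\Bigl|\int_{\R\setminus I}gK\dx\Bigr|
\le\int_I\ \sum_{k\ne0}|f(x+kL)|\,K(x)\dx\le L\,\delta(f,L)\,.
\]

\emph{3. Sampling.} The only zero of $\sin\pi(Px+t)$ in $I_n$ is
$x=\frac{n-t}P$, and near this point $|g(x)-g(\frac nP)|<\varepsilon$. By
compactness there is a constant $C$, independent of $N$, such that
\begin{equation}\label{eq:Korovkin}
\bigl|g(x)-g(\tfrac nP)\bigr|\le\varepsilon+C\,\sin^2\pi(Px+t)\,,
\quad x\in I_n\,,\ n\in[LP]\,.
\end{equation}
Together with \eqref{eq:conc} this gives
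\[
\Bigl|\int_IgK\dx-s_{P,L}(v)\Bigr|
=\Bigl|\sum_{n\in[LP]}\int_{I_n}\bigl(g(x)-g(\tfrac nP)\bigr)K(x)\dx\Bigr|
\le L\varepsilon+\frac{LC}N\,.
\]

Add the three estimates, and let $N\to\infty$ and then $\varepsilon\to0$. We
obtain $|\hat f(v)-s_{P,L}(v)|\le\delta(\hat f,P)+L\,\delta(f,L)$, and it
remains to divide by $\sqrt L$.
\end{proof}

Theorem~\ref{Thm:main} contains \cite[Theorem~3.5]{PT26}, because
$W\subset C(\R)\cap L^1(\R)$. We add that in this setting the bound is finite and
the error tends to zero. For $f\in W$ put
$\tau(f,L):=\sum_{|j|\ge L/2}\max_{[j,j+1]}|f|$.

\begin{corollary}\label{Cor:W}
Let $L,P\in2\N$ and $f,\hat f\in W$. Then \eqref{eq:main} holds with finite decay
rates. Moreover,
\begin{equation}\label{eq:tail}
\max_{|v|\le P/2}\bigl|\hat f(v)-s_{P,L}(v)\bigr|\le\tau(\hat f,P)+\tau(f,L)\,,
\end{equation}
and the right-hand side tends to $0$ as $L,P\to\infty$.
\end{corollary}

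\begin{proof}
For $|x|\le L/2$, the points $x+kL$ with $k\ne0$ lie in distinct intervals
$[j,j+1)$ with $|j|\ge L/2$. Hence $\delta(f,L)\le\tau(f,L)<\infty$, and likewise
$\delta(\hat f,P)\le\tau(\hat f,P)<\infty$. Since $K$ has integral $1$ over each
$[j,j+1]$, the integral in step~2 is also bounded by $\tau(f,L)$, which yields
\eqref{eq:tail}. Both terms in \eqref{eq:tail} are tails of convergent series.
\end{proof}

Tail bounds of the form \eqref{eq:tail} are those of \cite{EGK26}.

\section{An example in which Poisson summation fails}\label{sec:example}

Finite decay rates make both series in \eqref{eq:Poisson} absolutely convergent
for $|v|\le P/2$. They do not make the two sums equal, so
Theorem~\ref{Thm:main} cannot be obtained by splitting \eqref{eq:Poisson}. We
show this with a variant of Katznelson's counterexample \cite{K67}.

\begin{example}\label{Ex:K}
For $j\ge0$ let $\varphi_j(x):=\max\{1-2^{j+1}|x|,\,0\}$. For $j\ge1$ let
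$\psi_j:=\varphi_{j-1}-\varphi_j$, and let $p_j(n):=4^{-j}\binom{2j}{j+n}$, with
$p_j(n)=0$ for $|n|>j$. The functions $\psi_j\ge0$ vanish at $0$ and for
$|x|\ge\frac12$, and $\sum_j\psi_j\le\varphi_0\le1$. The weights $p_j(n)$ have
sum $1$ over $n\in\Z$ and are non-increasing in $|n|$, and $p_j(0)\to0$ as
$j\to\infty$. Define
\[
h(x):=\varphi_0(x)-\sum_{j\ge1}\sum_{n\in\Z}p_j(n)\,\psi_j(x-n)\,.
\]
The terms with $j\ge J$ contribute at most $\sup_{j\ge J}p_j(0)$ at any point,
and $\sum_j\|\psi_j\|_1\le\|\varphi_0\|_1$. So the series converges uniformly and
in $L^1(\R)$, and $h\in C(\R)\cap L^1(\R)$. Furthermore $h(0)=1$, and $h(n)=0$
for $n\in\Z\setminus\{0\}$.

With $m=2^{j+1}$ and $\sinc u:=\sin(\pi u)/(\pi u)$ we have
$\hat\varphi_j(u)=m^{-1}\sinc^2(u/m)$. The classical identity
$\sum_{l\in\Z}\sinc^2(y+l)=1$, applied to each residue class of $k$ modulo $m$,
gives $\sum_{k\in\Z}\hat\varphi_j(u+k)=1$. Put $q:=\cos^2(\pi u)$. By the
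binomial theorem $\sum_np_j(n)\,\e^{-2\pi\ii nu}=q^j$, so that
\[
\hat h(u)=\hat\varphi_0(u)-\sum_{j\ge1}q^j\bigl(\hat\varphi_{j-1}(u)-\hat\varphi_j(u)\bigr)
=\sum_{j\ge0}(q^j-q^{j+1})\,\hat\varphi_j(u)\,.
\]
Hence $\hat h\ge0$, $\hat h$ vanishes on $\Z$, and
$\sum_{k\in\Z}\hat h(u+k)\le1$ for all $u\in\R$.

Now let $L,P\in2\N$ and $f(x):=h(Px)$, so that $\hat f(v)=P^{-1}\hat h(v/P)$. At
$v=0$ the left-hand side of \eqref{eq:Poisson} equals $0$, while the right-hand
side equals $1/P$. Nevertheless,
\begin{equation}\label{eq:exrates}
\delta(\hat f,P)\le\frac1P\,,\qquad\delta(f,L)\le\frac2{LP}\,.
\end{equation}
The first bound follows from $\sum_k\hat h(u+k)\le1$. For the second, let
$|x|\le L/2$ and write $Px=n+y$ with $n\in\Z$, $|n|\le LP/2$ and
$|y|\le\frac12$. For $k\ne0$ we have
$|f(x+kL)|=\sum_jp_j(n+kLP)\,\psi_j(y)$. By monotonicity, $p_j(n+kLP)$ is at most
the mean of $p_j$ over the $LP/2$ consecutive integers that start at $n+kLP$ and
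run towards the origin. These blocks of integers are disjoint for different $k$.
Thus $\sum_{k\ne0}p_j(n+kLP)\le2/(LP)$, and \eqref{eq:exrates} follows.

By \eqref{eq:exrates}, the right-hand side of \eqref{eq:main} is at most
$3/(P\sqrt L)$. On the other hand, $\hat f(0)=0$ and $s_{P,L}(0)=1/P$. Therefore
\[
\frac1{P\sqrt L}\le M_{P,L}(f)\le\frac3{P\sqrt L}\,.
\]
\end{example}

\section{Conclusion}\label{sec:conclusion}

The error bound of Potts and Tasche follows from three elementary estimates for
one integral with a Fej\'er weight. Its aliasing and truncation terms are already
present at every finite degree, and only the passage to the samples needs a
limit. As a result the proof dispenses with the Poisson summation formula and the
theorems behind it. It applies to every continuous integrable function and gives
a finite bound whenever both decay rates are finite.

\end{document}
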